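\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Global Optimality of Policy Gradient Methods without\\ Distribution Mismatch: An Isoperimetric Characterization}
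\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global guarantees for policy gradient with general function approximation assume that the learner's data cover the optimal policy, or that its approximation error is small on states it does not visit. The resulting constants can be exponential in the horizon and the dimension even for elementary control problems. We show that in weakly smooth, entropy-regularized Markov decision processes the governing quantity is instead an isoperimetric constant of the optimal trajectories. Up to polynomial factors, the on-policy advantage controls the suboptimality of all H\"older policies if and only if this constant is not small. We bound it, independently of the dimension, for concave stochastic control, for nonlinear systems whose optimal closed loop is incrementally stable, and for deterministic systems whose optimal trajectories admit a rapidly mixing local Markov chain. On these problems standard policy gradient is globally optimal after polynomially many episodes, up to an approximation error measured only on its own trajectories. With a realizable model class the error disappears, and a greedy method has bounded regret.
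\end{abstract}

\section{Introduction}

Policy gradient methods routinely solve control problems in which the initial policy almost never visits the states that the final policy occupies. The general theory does not account for this. Since \cite{KL02}, its basic step has been to write the suboptimality as an expectation under the optimal policy, and then to change measure to the distribution the learner samples. The change of measure costs a \emph{distribution mismatch coefficient}, and the coefficient is small only if the learner already goes where the optimal policy goes.

Zhang, Erdogdu and Garg \cite{ZEG22} asked how far the conditions of this theory can be relaxed in continuous domains. They obtained rates for H\"older-smooth policies with square-integrable scores, but two conditions remained in their optimality results. For natural policy gradient the limiting error is $\sqrt{D_\infty E_\Pi}/(1-\gamma)$, where $E_\Pi$ is an on-policy approximation error and $D_\infty$ bounds the density ratio between any two policies. For standard policy gradient they postulate gradient domination (their Assumption 4), and they suggest that it should be possible to relax it. Later work improved the rates, but it retains a coverage coefficient or measures the error under the optimal policy \cite{FBKH23,NGS26,HJK26}.

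We therefore study two questions: (i) in \emph{which MDPs} does on-policy information certify global optimality, and (ii) what can \emph{algorithms without an exploration mechanism} achieve in them?

\textbf{Summary of Contributions.} Call the loss of value caused by confining the trajectory to a set the \emph{price} of that set. Let $\alpha$ be the fraction of the price that is always recovered when the constraint is slightly relaxed. Our main result (Theorem \ref{th:main}) is that, in a weakly smooth MDP at temperature $\tau$, every H\"older policy satisfies
\begin{equation}\label{eq:intro}
J_*-J(\pi)\le\frac{4}{\tau\alpha}\sum_{t=1}^H\E_\pi\big[(A_t^\pi)^2\big],
\end{equation}
where $A_t^\pi$ is the advantage function. The expectation is under $\pi$ itself. Conversely, in every such MDP a small $\alpha$ produces a H\"older policy that is nearly stationary relative to its suboptimality. This answers (i) up to polynomial factors, for arbitrary random transitions.

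For (ii), we derive gradient domination for general parameterizations and a polynomial bound for standard policy gradient (Theorem \ref{th:pg}). These need no mismatch coefficient, ergodicity, resets or lower bound on the Fisher information. Under model realizability, a greedy method has regret $O(H^4\log|\cM|/(\tau\alpha))$ over any number of episodes (Theorem \ref{th:greedy}). We show that $1/\alpha$ is polynomial for three large families of problems, which include examples with exponential mismatch.

\S2 defines the model and the constant $\alpha$, and \S3 gives the assumptions and algorithms. \S4 presents the examples, \S5 the results, and \S6 the earlier literature. All proofs are in the appendices.

\section{Background}
\subsection{Markov Decision Processes}

The state and action spaces $(\cS,d_\cS)$ and $(\cA,d_\cA)$ are Polish, and episodes have length $H$. An episode starts from $s_1\sim\rho$. Given $(s_t,a_t)$, a kernel generates a reward in $[0,1]$ with mean $r_t(s_t,a_t)$ and a next state with law $P_t(\cdot|s_t,a_t)$. We write $h_t=(s_1,a_1,\dots,s_t)$ for the history, $z=(h_H,a_H)$ for the trajectory, and $R(z)=\sum_t r_t(s_t,a_t)$. Discounted problems are included by truncating the horizon and absorbing the discount into $r_t$.

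\textbf{Policies:} Fix a reference probability measure $\mu$ on $\cA$. A policy is a sequence of densities $\pi_t(a|h_t)$ with respect to $\mu$, so it may depend on the history. Its trajectory law is $\PP_\pi$.

\textbf{Value Functions:} For a temperature $\tau\in(0,1]$, define
\[
Y^\pi=R-\tau\sum_t\log\pi_t(a_t|h_t),\qquad J(\pi)=\E_\pi Y^\pi,\qquad \Delta(\pi)=J_*-J(\pi).
\]
Here $J_*$ is the maximum over \emph{all} policies. It is attained by the soft-optimal Markov policy $\pi^*$.

\textbf{Advantages:} For a bounded function $f$ of the trajectory, let $\partial_t^\pi f=\E_\pi[f|h_t,a_t]-\E_\pi[f|h_t]$. Conditional expectations are computed from the kernels, so they are defined at every history. When $Y^\pi$ is bounded, set
\[
A_t^\pi=\partial_t^\pi Y^\pi,\qquad \bar A^\pi=\sum_tA_t^\pi,\qquad \cV(\pi)=\E_\pi(\bar A^\pi)^2=\sum_t\E_\pi(A_t^\pi)^2 .
\]
For a Markov policy, $A_t^\pi=Q_t^\pi-\tau\log\pi_t-V_t^\pi$ is the usual soft advantage. Here $V_t^\pi$ is the regularized value and $Q_t^\pi=r_t+P_tV_{t+1}^\pi$.

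\textbf{Distances:} For trajectories, or histories of equal length, let
\[
d(z,z')=\max_t\,\min\{1,\ d_\cS(s_t,s_t')+d_\cA(a_t,a_t')\},
\]
omitting a final action that has not yet been taken. The same formula applies to single pairs $x=(s,a)$. Fix $\beta\in(0,1]$, and let $[f]$ be the least constant with $|f(z)-f(z')|\le[f]\,d(z,z')^\beta$. Since $d\le1$, we have $\osc f:=\sup f-\inf f\le[f]$. Total variation is normalized to lie in $[0,1]$.

\subsection{Isoperimetry}

For a nonempty Borel set $\Omega$ of trajectories and a scale $\delta\in(0,1]$, define
\[
\pr(\Omega)=\inf_{\pi:\,\PP_\pi(\Omega)=1}\Delta(\pi),\qquad
\pr_\delta(\Omega)=\inf_\pi\big\{\Delta(\pi)+\E_\pi g_\Omega\big\},\qquad
g_\Omega(z)=\tau\Big(\frac{d(z,\Omega)}{\delta}-1\Big)_+ .
\]
The first quantity is the price of the constraint $z\in\Omega$. The second is its price when violations up to $\delta$ are free and larger ones are charged linearly. Clearly $\pr_\delta\le\pr$.

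\begin{definition}
The \emph{isoperimetric constant} $\alpha(\delta)$ is the largest $\alpha\in[0,1]$ such that
\[
\pr_\delta(\Omega)\le(1-\alpha)\pr(\Omega)\qquad\text{for every }\Omega\text{ of finite price.}
\]
\end{definition}

\textbf{Remarks:} The constant does not refer to a parameterization or an initial policy. With deterministic transitions and a single initial state, $\pr(\Omega)=-\tau\log\PP_{\pi^*}(\Omega)$. The definition then asks that every set gain optimal mass when it is enlarged, which is isoperimetry in the classical sense. With random transitions a policy cannot condition on $\Omega$, because it does not control the noise, and the price takes the place of the measure.

\section{Algorithms}
\subsection{Policy Class}

\begin{assumption}\label{as:mdp}
(Weak Smoothness of the MDP) There is $L\ge1$ such that $[r_t]\le L$ for all $t$. For all $t$ and all pairs $x,x'$, there is a coupling of $y\sim P_t(\cdot|x)$ and $y'\sim P_t(\cdot|x')$ with
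\[
\Pr\big\{d_\cS(y,y')>(1+1/H)\,d(x,x')\big\}\le L\,d(x,x')^\beta .
\]
\end{assumption}

\textbf{Remarks:} The coupling exists if the kernel is H\"older in total variation, as for any Lipschitz dynamics with nondegenerate Gaussian noise. It also exists for nonexpansive dynamics with arbitrary noise or none, such as integrators, queues and inventories.

For $\ell\ge L$, let $\Pi_\ell$ be the set of policies with $[\log\pi_t]\le\ell$ for all $t$. It contains every softmax policy $\pi_t\propto e^{\nu_t}$ with $[\nu_t]\le\ell/2$. Bounded Lipschitz networks, and generalized Gaussians with H\"older means on a bounded action set, are of this form. We associate to $\ell$ the scale
\[
\delta_\ell=\big(\tau/(44H^3\ell^2)\big)^{1/\beta}.
\]
Our characterization uses only Assumption \ref{as:mdp}. For policy gradient we add the score conditions of \cite{ZEG22}.

\begin{assumption}\label{as:class}
(Weak Smoothness of the Parameterization) The set $\Theta\subset\R^N$ is compact and convex with diameter $D$, and $\pi_\theta\in\Pi_\ell$ for all $\theta\in\Theta$. The scores $\psi_{\theta,t}=\nabla_\theta\log\pi_{\theta,t}$ exist and satisfy
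\[
\sum_t\E_\theta\|\psi_{\theta,t}\|^2\le\sigma^2,\qquad
\sum_t\|\psi_{\theta,t}-\psi_{\theta',t}\|\le M\|\theta-\theta'\|^\beta\quad\text{on every trajectory.}
\]
\end{assumption}

Fix any $w\ge\tau$. The compatible approximation error is
\[
E_\Pi=\sup_{\theta\in\Theta}\ \min_{\theta'\in\Theta}\ \sum_t\E_\theta\big(A_t^{\pi_\theta}-w\ip{\theta'-\theta}{\psi_{\theta,t}}\big)^2 .
\]
Each policy is evaluated on its own trajectories only. For Markov log-linear policies $\pi_\theta\propto e^{\nu_\theta}$ and $w=\tau$, the residual is $Q_t^{\pi_\theta}-\tau\nu_{\theta',t}$ minus its mean given $s_t$. In that case $E_\Pi$ is at most the on-policy regression error for the $Q$-function.

\subsection{Policy Gradient}

Algorithm \ref{alg:pg} is REINFORCE \cite{Wil92} with a projection. Algorithm \ref{alg:greedy} is model-based. It is given a finite class $\cM$ of models, each of which specifies the joint law of the reward and next state at every step. Neither algorithm uses a bonus or forced exploration.

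\begin{algorithm}[ht]
\caption{Projected Policy Gradient}\label{alg:pg}
\begin{algorithmic}[1]
\STATE Take any $\theta_0\in\Theta$.
\FOR{$k=0,\dots,T-1$}
\STATE Run $b$ independent episodes of $\pi_{\theta_k}$.
\STATE Let $\hat g_k$ be the average of $\hat Y\sum_t\psi_{\theta_k,t}$, where $\hat Y$ is $Y^{\pi_{\theta_k}}$ computed with the observed rewards.
\STATE $\theta_{k+1}\gets\mathrm{Proj}_\Theta(\theta_k+\eta\hat g_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Greedy Soft Planning}\label{alg:greedy}
\begin{algorithmic}[1]
\FOR{$k=1,2,\dots$}
\STATE For each $t$, average the step-$t$ kernels of the models in $\cM$, with weights proportional to the likelihoods of the step-$t$ observations from earlier episodes.
\STATE Run one episode of the soft-optimal policy $\pi^k$ of the averaged model.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Learning Rates}\label{sec:rates}

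For a target accuracy $\epsilon$, put
\[
B=H(1+\tau\ell),\quad L_J=2B(\sigma^{1+\beta}+M),\quad m=\frac{8w}{\tau\alpha(\delta_\ell)},\quad \zeta=\frac{\epsilon}{8mD},\quad u_0=\Big(\frac{\zeta}{L_J}\Big)^{1/\beta}.
\]
We take $\epsilon\le B$ small enough that $u_0\le D$, and use
\[
\eta=\frac{u_0}{4\zeta},\qquad b=\Big\lceil\frac{B^2\sigma^2}{\zeta^2}\Big\rceil,\qquad T=\Big\lceil\frac{mD}{u_0}\log\frac{2B}{\epsilon}\Big\rceil .
\]
A positive lower bound on $\alpha(\delta_\ell)$ may replace it, both here and in Theorem \ref{th:pg}.

\section{Applications}\label{sec:app}

We give three families for which $1/\alpha$ is polynomial. In the first two, the dynamics are $s_{t+1}=f_t(s_t,a_t,\omega_t)$, where $s_1,\omega_1,\omega_2,\dots$ are independent with arbitrary laws. The bounds are proved in Appendix \ref{app:ex} and collected in Table \ref{tab:ex}.

\begin{example}\label{ex:concave}
(Concave Control) Let $\cA\subset\R^n$ be a convex body, and let $\mu$ be the standard Gaussian conditioned on $\cA$. Suppose that for almost every $(s_1,\omega)$, the return $R$ is concave in $(a_1,\dots,a_H)$, and the map $(a_1,\dots,a_H)\mapsto z$ is $G$-Lipschitz from the Euclidean norm to $d$. Then
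\[
\alpha(\delta)\ge 2\delta^2/(2\delta^2+G^2).
\]
\end{example}

Concavity holds for linear dynamics with concave rewards, and for queues $s_{t+1}=(s_t+\omega_t-a_t)_+$ with convex increasing holding costs. It concerns open-loop action sequences only. The objective is in general not concave in a feedback policy, and the $Q$-function of a nonlinear policy need not be concave in the action.

\begin{example}\label{ex:stable}
(Stable Optimal Feedback) Suppose that $\pi_t^*(\cdot|s)$ is the law of $\kappa_t(s,e)$ with $e\sim N(0,I_n)$, for measurable maps $\kappa_t$. Suppose that for almost every $(s_1,\omega)$, the trajectory generated by $a_t=\kappa_t(s_t,e_t)$ is a $G$-Lipschitz function of $(e_1,\dots,e_H)$. Then
\[
\alpha(\delta)\ge 2\delta^2/(2\delta^2+G^2).
\]
\end{example}

Here the dynamics may be nonlinear and the rewards nonconcave. The hypothesis is incremental stability, and it is imposed on the \emph{optimal} closed loop only. For instance, let $\kappa_t$ be $C$-Lipschitz in each argument, and let $f_t(s,\kappa_t(s,e),\omega)$ be nonexpansive in $s$ and $C$-Lipschitz in $e$. Then $G\le C+C(1+C)\sqrt H$.

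\begin{example}\label{ex:mix}
(Rapid Mixing) Let the transitions be deterministic, and let $\PP_s^*$ be the optimal trajectory law from $s_1=s$. Write $\Omega^\delta=\{z:d(z,\Omega)\le\delta\}$. Suppose that for some $\phi\in(0,1]$ and all $s$ and $\Omega$,
\[
\PP_s^*(\Omega^\delta\setminus\Omega)\ge\phi\,\PP_s^*(\Omega)\big(1-\PP_s^*(\Omega)\big).
\]
Then $\alpha(\delta)\ge\phi\delta/6$.
\end{example}

This holds whenever some $\PP_s^*$-reversible chain with steps of length at most $\delta$ has spectral gap at least $\phi$, since all flow out of $\Omega$ enters $\Omega^\delta\setminus\Omega$. The learner neither runs nor knows this chain.

\begin{table}[ht]
\centering
\caption{Upper bounds on $1/\alpha(\delta)$. None has an explicit dependence on the dimension.}\label{tab:ex}
\begin{tabular}{lll}
\toprule
Structure & $1/\alpha(\delta)$ & Transitions\\
\midrule
Return concave in the actions & $1+G^2/(2\delta^2)$ & arbitrary noise\\
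Stable optimal closed loop & $1+G^2/(2\delta^2)$ & arbitrary noise\\
Local chain with spectral gap $\phi$ & $6/(\phi\delta)$ & deterministic\\
\bottomrule
\end{tabular}
\end{table}

A scalar problem already separates isoperimetry from coverage. Take $\cS=\cA=[0,1]$, each with half the usual distance, and $\mu$ as in Example \ref{ex:concave}. Let $s_1=0$, $r_t=s_t$ and
\[
s_{t+1}=\min\{1,\ s_t+(a_t+\omega_t)/(2H)\},\qquad \omega_t\sim\mathrm{Unif}[0,1].
\]
The cap is never reached. Assumption \ref{as:mdp} holds with $L=4H$, and Example \ref{ex:concave} applies with $G=1$. The optimal actions are independent, with $\pi_t^*\propto e^{a(H-t)/(2H\tau)}$. Each has mean at least that of $\mu$, and for $t\le H/2$ the excess is at least a universal constant. By Hoeffding's inequality, some interval of final states has probability $1-e^{-\Omega(H)}$ under $\pi^*$ and $e^{-\Omega(H)}$ under the reference policy. The mismatch coefficient between the two is therefore $e^{\Omega(H)}$.

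\section{Main Results}

Let $\Lambda(\ell)\in[0,\infty]$ be the best constant in the inequality
\[
J_*-J(\pi)\le\Lambda(\ell)\,\cV(\pi)\qquad\text{for all }\pi\in\Pi_\ell .
\]

\begin{theorem}\label{th:main}
Let Assumption \ref{as:mdp} hold.
\begin{enumerate}
\item[(a)] (Sufficiency) For every $\ell\ge L$,
\[
\Lambda(\ell)\le\frac{4}{\tau\,\alpha(\delta_\ell)} .
\]
\item[(b)] (Necessity) For every $\delta\in(0,1]$, with $\ell_\delta=11HL(H/\tau+2/\delta)$,
\[
\Lambda(\ell_\delta)\ge\frac{\delta}{4\tau}\Big(\frac1{\alpha(\delta)}-2\Big).
\]
Moreover, if $\alpha(\delta)<c<1/2$, there is a class $(\pi_\theta)_{\theta\in[0,2]}\subset\Pi_{\ell_\delta}$ with $\pi_0=\pi^*$ and $E_\Pi=0$, for which $J(2)<J_*$ and
\[
|J'(2)|\le\frac{2c}{\delta(1-2c)}\big(J_*-J(2)\big).
\]
\end{enumerate}
\end{theorem}

\textbf{Remarks:} Consider a family of MDPs with $\beta$ fixed and with $H,L,1/\tau$ polynomial in a size parameter. Then $\Lambda(\ell)$ is polynomial for every polynomial $\ell$ \emph{if and only if} $1/\alpha(\delta)$ is polynomial for every inverse-polynomial $\delta$. Part (a) applies in particular to Markov policies. The policies in (b) may use the history.

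To prove (a), we show that when $\cV(\pi)$ is small, $\pi$ is almost optimal among policies confined to $\{\bar A^\pi\le\tau\}$, and remains so when that set is enlarged. Isoperimetry then forces the price of the set to be small. The main step is to confine the trajectory with probability one, at small cost, by changing only the actions.

\begin{corollary}\label{cor:dom}
(Gradient Domination) Let Assumptions \ref{as:mdp}--\ref{as:class} hold, with $\alpha=\alpha(\delta_\ell)>0$. Then every $\theta\in\Theta$ satisfies
\[
J_*-J(\theta)\le\frac{8w}{\tau\alpha}\max_{\theta'\in\Theta}\ip{\nabla J(\theta)}{\theta'-\theta}+\frac{4E_\Pi}{\tau\alpha}.
\]
Let $K(\theta)=\sum_t\E_\theta\psi_{\theta,t}\psi_{\theta,t}^\top$ and $E(\theta)=\min_{v\in\R^N}\sum_t\E_\theta(A_t^{\pi_\theta}-\ip{v}{\psi_{\theta,t}})^2$. In the geometry of \textbf{Natural Policy Gradient},
\[
J_*-J(\theta)\le\frac{4}{\tau\alpha}\Big(\nabla J(\theta)^\top K(\theta)^\dagger\nabla J(\theta)+E(\theta)\Big).
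\]
\end{corollary}

The first inequality does the work of Assumption 4 in \cite{ZEG22}, and here it is derived from the MDP. It turns any method for finding stationary points on $\Theta$ into a global method. We give the rate for the simplest one.

\begin{theorem}\label{th:pg}
Under the hypotheses of Corollary \ref{cor:dom}, \textbf{Policy Gradient} with the parameters of \S\ref{sec:rates} satisfies, from every initial point,
\[
J_*-\E J(\theta_T)\le\epsilon+\frac{4E_\Pi}{\tau\alpha}.
\]
For fixed $\beta$ and small $\epsilon$, the number of episodes is
\[
Tb=\tilde O\Big(B^2\sigma^2L_J^{1/\beta}\Big(\frac{wD}{\tau\alpha}\Big)^{3+1/\beta}\epsilon^{-2-1/\beta}\Big).
\]
\end{theorem}

In Examples \ref{ex:concave} and \ref{ex:stable}, $1/\alpha\le1+G^2(44H^3\ell^2/\tau)^{2/\beta}$. Both the sample size and the amplification of $E_\Pi$ are then polynomial. The next corollary shows that an explicit class meets the assumptions with negligible $E_\Pi$.

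\begin{corollary}\label{cor:grid}
Let $\cS\times\cA=[0,1]^n$ with $d(x,x')=\|x-x'\|_1/n$, and let $\beta=1$. Suppose that $\mu$ has Lebesgue density at least $e^{-n}$, that the rewards are $L$-Lipschitz, and that the kernels are $L$-Lipschitz in total variation. There is a Markov log-linear class, with $\ell=\tilde O(nHL/\tau)$, on which Algorithm \ref{alg:pg} attains $J_*-\E J(\theta_T)\le2\epsilon$. For fixed $n$, the number of episodes is polynomial in $H$, $L$, $1/\tau$, $1/\epsilon$ and $1/\alpha(\delta_\ell)$.
\end{corollary}

In any dimension, the approximation term can be replaced by realizability of the model.

\begin{theorem}\label{th:greedy}
Suppose that $\cM$ contains the true model, and that each of its members satisfies Assumption \ref{as:mdp} with the same $L$. Let $\ell=11H^2L/\tau$. Then \textbf{Greedy Soft Planning} satisfies
\[
\sum_{k=1}^\infty\E\big[J_*-J(\pi^k)\big]\le\frac{2H^4\log|\cM|}{\tau\,\alpha(\delta_\ell)},
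\]
where $\alpha$ is the constant of the true model alone.
\end{theorem}

\textbf{Remarks:} Theorem \ref{th:greedy} assumes no bound on the coverability, Bellman rank or eluder dimension. It is a statistical result, since Algorithm \ref{alg:greedy} has to plan in the averaged model.

The guarantees transfer to the unregularized objective. Let $\mu_u$ be the infimum of the $\mu$-mass of closed balls of radius $u$. With $u=(\tau/(11H^2L))^{1/\beta}$, the unregularized suboptimality of any $\pi$ is at most
\begin{equation}\label{eq:bias}
\Delta(\pi)+\tau H\big(1+\log(1/\mu_u)\big).
\end{equation}
On a unit cube of $n$-dimensional actions, it suffices to take $\tau=\tilde\Theta(\epsilon/(nH))$. The hypotheses of Example \ref{ex:concave} do not involve $\tau$, so in that setting the bounds remain polynomial.

\section{Related Work}
\subsection{Optimization, Sampling and Transport}

Isoperimetry is the classical criterion for the success of local samplers \cite{LS93}, including under weak smoothness \cite{CEL22}. It also governs the statistical efficiency of score matching \cite{KHR23}. These results suggested our approach. For deterministic transitions and a fixed initial state, $\cV/\tau^2$ is the on-policy log-variance divergence used to train neural samplers \cite{RB23}.

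Examples \ref{ex:concave} and \ref{ex:stable} rest on McCann's displacement convexity \cite{McC97}. We apply it one step at a time, as in Talagrand's transport inequality \cite{Tal96} and in causal transport \cite{BBLZ17}. Theorem \ref{th:pg} uses the inexact quadratic model for H\"older gradients \cite{DGN14}. Theorem \ref{th:greedy} uses the standard bound for Bayesian mixtures \cite{YB99}, and follows the reduction from decisions to estimation of \cite{FKQR21}.

\subsection{Reinforcement Learning}

Mismatch coefficients and transferred errors underlie the global theory of \cite{KL02,AKLM21,BR24}. Entropy-regularized softmax policies are analyzed in \cite{MXSS20,CHS24,CSS26}. Without further structure, softmax policy gradient can take exponential time \cite{LWCC23}. Once gradient domination is granted, $\tilde O(\epsilon^{-2})$ samples suffice for smooth policies \cite{FBKH23}, and this order is necessary \cite{CPR26}. Our subject is the constant in that assumption, and we have not optimized the power of $\epsilon$.

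Two recent papers address the same assumptions. Naskar et al.\ \cite{NGS26} show that Fisher non-degeneracy and a small transferred error, imposed on all of $\R^N$, make every policy near-optimal. Their replacement is a one-sided error, still evaluated under the comparator policy. Huang et al.\ \cite{HJK26} give contextual bandit methods whose cost is polynomial in the coverage of a base model. Our bounds remain polynomial in problems where the initial coverage is exponentially poor.

Log-Sobolev inequalities appear in the analysis of Wasserstein policy gradient \cite{ZGL26,SZ26}. They concern the action distribution at a fixed state, whereas our constant concerns whole trajectories and so accounts for unvisited states. Global convergence in control is known for the linear quadratic regulator with linear policies \cite{FGKM18}, and for function-space gradient methods in certain continuous-time problems \cite{RSZ22,ZL23}. Theorem \ref{th:greedy} is related to the myopic exploration gap of \cite{DMM22} and to greedy sampling in regularized contextual bandits \cite{WHW26}. We know of no earlier two-sided characterization of on-policy gradient domination in general MDPs.

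\section{Discussion}

For weakly smooth policies, the obstacle to global optimality is a bottleneck in the space of optimal trajectories. When there is none, a policy only has to be accurate where it goes, however little that region overlaps with the one the optimal policy visits.

The result has limits. The equivalence holds up to polynomial factors, and the exponents are large. Necessity uses history-dependent policies, so a weaker condition may suffice for Markov ones. The class $\Pi_\ell$ has bounded log-densities, which excludes Gaussian policies with a learned mean on an unbounded action space. On finite action sets, $\delta_\ell$ typically falls below the spacing of the actions and $\alpha(\delta_\ell)$ becomes exponentially small. There Proposition \ref{prop:core} should be applied directly at a coarser scale, when its hypothesis holds. Finally, we leave open whether a model-free method can remove $E_\Pi$ assuming only that the class contains $\pi^*$.

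\appendix
\bigskip
Appendix \ref{app:smooth} collects identities and smoothness estimates. The three theorems and their corollaries are then proved in order, and the last appendix treats the examples.

\section{Weak Smoothness of the Advantage}\label{app:smooth}

\subsection{Performance Difference}

Call a function of the trajectory \emph{neutral} if it has the form
\[
u_1(h_1)+\sum_{t<H}\big(u_{t+1}(h_{t+1})-(P_tu_{t+1})(h_t,a_t)\big)
\]
with bounded $u_t$. Each term of the sum has mean zero given $(h_t,a_t)$, however the actions are chosen. A neutral function therefore has the same mean under every policy, and every $\partial_t^\pi$ maps it to zero.

\begin{lemma}\label{lem:pd}
If the functions $\log\pi_t$ are bounded, then for every policy $\pi'$,
\[
\Delta(\pi')=\Delta(\pi)-\E_{\pi'}\bar A^\pi+\tau\KL(\PP_{\pi'}\|\PP_\pi).
\]
\end{lemma}
\begin{proof}
This is the regularized form of the lemma of \cite{KL02}. The function $Y^\pi-\bar A^\pi$ is neutral, with $u_t=\E_\pi[Y^\pi|h_t]$, and its mean is $J(\pi)$. Also $Y^{\pi'}=Y^\pi-\tau\log(d\PP_{\pi'}/d\PP_\pi)$. Take expectations under $\pi'$.
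\end{proof}

\subsection{H\"older Estimates}

Under the coupling of Assumption \ref{as:mdp}, appending the next states multiplies the distance between two histories by at most $1+1/H$, outside the exceptional event. Hence every bounded function $f$ of $h_{t+1}$ satisfies
\begin{equation}\label{eq:kernel}
[P_tf]\le(1+1/H)[f]+L\osc f .
\end{equation}

\begin{lemma}\label{lem:adv}
If $\pi\in\Pi_\ell$, then $|Y^\pi|\le B$ and $[\bar A^\pi]\le44H^3\ell^2$.
\end{lemma}
\begin{proof}
We have $\osc\log\pi_t\le\ell$. Since $\pi_t$ is a density with respect to a probability measure, $|\log\pi_t|\le\ell$ as well. Thus $|Y^\pi|$ and $\osc Y^\pi$ are at most $B=H(1+\tau\ell)\le2H\ell$.

Put $U_t=\E_\pi[Y^\pi|h_t]$ and $W_t=\E_\pi[Y^\pi|h_t,a_t]$. The inequality $1-e^{-x}\le x$ gives $\TV(\pi_t(\cdot|h),\pi_t(\cdot|h'))\le\ell\,d(h,h')^\beta$. With \eqref{eq:kernel}, we get
\[
[W_H]\le H(L+\ell),\qquad [U_t]\le[W_t]+B\ell,\qquad [W_t]\le(1+1/H)[U_{t+1}]+BL .
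\]
All these seminorms are therefore at most $2eHB(L+\ell)$. Since $A_t^\pi=W_t-U_t$ and $L\le\ell$, we conclude that $[\bar A^\pi]\le4eH^2B(L+\ell)\le44H^3\ell^2$.
\end{proof}

The policy enters this recursion additively. This is why no stability is required of the policies met during learning.

\subsection{Soft-Optimal Policies}

For a bounded function $F$ of the trajectory, define a policy $\pi^F$ by the soft Bellman recursion
\[
\mathsf W_H=F,\qquad \mathsf U_t=\tau\log\int e^{\mathsf W_t/\tau}\,\mu(da_t),\qquad \mathsf W_t=P_t\mathsf U_{t+1},\qquad \tau\log\pi_t^F=\mathsf W_t-\mathsf U_t .
\]

\begin{lemma}\label{lem:soft}
The function $F-\tau\sum_t\log\pi_t^F$ is neutral, and $\pi^F$ maximizes $\E_\pi[F-\tau\sum_t\log\pi_t]$. Under Assumption \ref{as:mdp},
\[
[\log\pi_t^F]\le\frac{2e}{\tau}\big([F]+HL\osc F\big).
\]
\end{lemma}
\begin{proof}
Telescoping gives
\begin{equation}\label{eq:tele}
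F-\tau\sum_t\log\pi_t^F=\mathsf U_1+\sum_{t<H}(\mathsf U_{t+1}-P_t\mathsf U_{t+1}).
\end{equation}
Hence $\E_\pi[F-\tau\sum_t\log\pi_t]=\E\mathsf U_1-\tau\KL(\PP_\pi\|\PP_{\pi^F})$, which proves optimality. All $\mathsf U_t$ and $\mathsf W_t$ take values in $[\inf F,\sup F]$, and $[\mathsf U_t]\le[\mathsf W_t]$. By \eqref{eq:kernel}, their seminorms are at most $e([F]+HL\osc F)$.
\end{proof}

Taking $F=R$ shows that $\pi^*=\pi^R$ lies in $\Pi_{11H^2L/\tau}$, and that
\begin{equation}\label{eq:gap}
\Delta(\pi)=\tau\KL(\PP_\pi\|\PP_{\pi^*})=\tau\sum_t\E_\pi\KL\big(\pi_t(\cdot|h_t)\,\|\,\pi_t^*(\cdot|s_t)\big).
\end{equation}
For $\pi\in\Pi_\ell$, integrating $\pi_t$ over a ball of radius $u=\ell^{-1/\beta}$ around an action gives
\begin{equation}\label{eq:ball}
\log\pi_t\le1+\log(1/\mu_u).
\end{equation}
Apply this to $\pi^*$ in \eqref{eq:tele}. Every strategy, including a deterministic one, then has $\E R\le J_*+\tau H(1+\log(1/\mu_u))$. Since $\E_\pi R\ge J(\pi)$, this proves \eqref{eq:bias}.

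\section{Theorem \ref{th:main}}

\subsection{Sufficiency}

Fix a policy $\pi$ with bounded log-densities. Write $A_t,\bar A,\cV$ for its advantage quantities, and let
\[
\Omega=\{z:\bar A(z)\le\tau\}.
\]

\begin{lemma}\label{lem:confine}
(Confinement) $\pr(\Omega)\le\Delta(\pi)+2\cV/\tau$.
\end{lemma}
\begin{proof}
We construct a nonnegative martingale that changes only when an action is drawn. Let $N_0=1$. If $N_{t-1}=0$, set $N_t=0$. Otherwise set
\[
N_t=\big(N_{t-1}-A_t/\tau-c_t\big)_+,
\]
where $c_t=c_t(h_t)\ge0$ is chosen so that $\E_\pi[N_t|h_t]=N_{t-1}$.

To see that this is possible, view the conditional mean as a function of $c_t$. It is continuous, decreases strictly while it is positive, and tends to zero. At $c_t=0$ it is at least $N_{t-1}$, because $\E_\pi[A_t|h_t]=0$. So $c_t$ exists and is unique, and it is measurable by monotonicity.

Define $\pi_t'=\pi_tN_t/N_{t-1}$ where $N_{t-1}>0$, and $\pi_t'=\pi_t$ elsewhere. This is a policy, and $d\PP_{\pi'}/d\PP_\pi=N_H$. If $N_H>0$, then no truncation has occurred, so
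\[
0<N_H=1-\bar A/\tau-\sum_tc_t\le1-\bar A/\tau .
\]
Thus $\PP_{\pi'}(\Omega)=1$.

Given $h_t$, the variable $N_t$ is a $1$-Lipschitz function of $A_t/\tau$. Its conditional variance is therefore at most $\E_\pi[A_t^2|h_t]/\tau^2$. Summing over $t$ gives $\E_\pi(N_H-1)^2\le\cV/\tau^2$. Using $\KL\le\chi^2$ and Cauchy--Schwarz,
\[
\tau\KL(\PP_{\pi'}\|\PP_\pi)\le\cV/\tau,\qquad |\E_{\pi'}\bar A|=|\E_\pi[(N_H-1)\bar A]|\le\cV/\tau .
\]
Lemma \ref{lem:pd} now gives $\Delta(\pi')\le\Delta(\pi)+2\cV/\tau$.
\end{proof}

\begin{prop}\label{prop:core}
In any MDP, suppose that $\bar A(z)-\bar A(z')\le\tau\max\{1,d(z,z')/\delta\}$ for all $z,z'$. Then $\alpha(\delta)\,\Delta(\pi)\le4\cV/\tau$.
\end{prop}
\begin{proof}
Taking the infimum over $z'\in\Omega$ in the hypothesis gives $\bar A\le2\tau+g_\Omega$. Since $g_\Omega\ge0$, it follows that $\bar A-g_\Omega\le\min\{\bar A,2\tau\}$. For any policy $\pi'$, Lemma \ref{lem:pd} and the Gibbs variational inequality yield
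\begin{align*}
\Delta(\pi')+\E_{\pi'}g_\Omega
&=\Delta(\pi)-\big\{\E_{\pi'}[\bar A-g_\Omega]-\tau\KL(\PP_{\pi'}\|\PP_\pi)\big\}\\
&\ge\Delta(\pi)-\tau\log\E_\pi e^{\min\{\bar A/\tau,\,2\}}
\ \ge\ \Delta(\pi)-2\cV/\tau .
\end{align*}
The last step uses $\E_\pi\bar A=0$ and $e^{\min\{y,2\}}\le1+y+2y^2$, which holds for all real $y$. Combining this with Lemma \ref{lem:confine},
\[
\Delta(\pi)-\frac{2\cV}{\tau}\le\pr_\delta(\Omega)\le(1-\alpha(\delta))\pr(\Omega)\le(1-\alpha(\delta))\Big(\Delta(\pi)+\frac{2\cV}{\tau}\Big).
\]
Rearranging proves the claim.
\end{proof}

\noindent\textit{Proof of Theorem \ref{th:main}(a):} For $\pi\in\Pi_\ell$, Lemma \ref{lem:adv} gives
\[
|\bar A(z)-\bar A(z')|\le\tau\big(d(z,z')/\delta_\ell\big)^\beta\le\tau\max\{1,d(z,z')/\delta_\ell\}.
\]
Apply Proposition \ref{prop:core} with $\delta=\delta_\ell$. \hfill$\square$

\subsection{Necessity}

\noindent\textit{Proof of Theorem \ref{th:main}(b):} There is nothing to prove if $\alpha(\delta)\ge1/2$. Otherwise take $c\in(\alpha(\delta),1/2)$. There is a set $\Omega$ of finite price $p$ with $\pr_\delta(\Omega)>(1-c)p$. Since $\pr_\delta\le\pr$, we have $p>0$.

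Let $g=g_\Omega$, so that $0\le g\le\tau/\delta$ and $[g]\le\tau/\delta$. For $\theta\in[0,2]$, let $\pi_\theta=\pi^F$ with $F=R-\theta g$. Then
\[
[F]+HL\osc F\le2HL(H+2\tau/\delta),
\]
so $\pi_\theta\in\Pi_{\ell_\delta}$ by Lemma \ref{lem:soft}. By the same lemma, $Y^{\pi_\theta}-\theta g$ is neutral. Therefore
\begin{equation}\label{eq:advg}
A_t^{\pi_\theta}=\theta\,\partial_t^{\pi_\theta}g .
\end{equation}

Let $\pi$ be the member with $\theta=2$. It minimizes $\Delta+2\E g$, and $g$ vanishes on $\Omega$. Hence
\[
\Delta(\pi)+2\E_\pi g\le p,\qquad \Delta(\pi)+\E_\pi g\ge\pr_\delta(\Omega)>(1-c)p .
\]
It follows that $\E_\pi g<cp$ and $\Delta(\pi)>(1-2c)p$. The increments $\partial_t^\pi g$ are orthogonal, so \eqref{eq:advg} gives
\[
\cV(\pi)\le4\E_\pi g^2\le\frac{4\tau cp}{\delta}\le\frac{4\tau c}{\delta(1-2c)}\,\Delta(\pi).
\]
Letting $c\downarrow\alpha(\delta)$ proves the bound on $\Lambda(\ell_\delta)$.

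For the last assertion, differentiate the soft recursion in $\theta$. By backward induction, the derivatives of $\mathsf W_t$ and $\mathsf U_t$ are $-\E_\theta[g|h_t,a_t]$ and $-\E_\theta[g|h_t]$. Thus $\psi_{\theta,t}=-\partial_t^{\pi_\theta}g/\tau$, and \eqref{eq:advg} reads $A_t^{\pi_\theta}=-\tau\theta\,\psi_{\theta,t}$. The choice $\theta'=(1-\tau/w)\theta$ shows that $E_\Pi=0$. Finally,
\[
J'(2)=\sum_t\E_\pi[A_t^\pi\psi_{2,t}]=-\cV(\pi)/(2\tau),
\]
and the bound on $\cV(\pi)$ completes the proof. \hfill$\square$

\section{Theorem \ref{th:pg}}

\subsection{Gradient Domination}

Let $\Psi_\theta=\sum_t\psi_{\theta,t}$. The laws $\PP_\theta$ have bounded density ratios, and $\|\psi_{\theta,t}\|\le\|\psi_{\theta_0,t}\|+MD^\beta$. We may therefore differentiate under the integral. This gives $\E_\theta[\psi_{\theta,t}|h_t]=0$ almost surely, $\E_\theta\|\Psi_\theta\|^2\le\sigma^2$, and
\[
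\nabla J(\theta)=\E_\theta[Y^{\pi_\theta}\Psi_\theta]=\sum_t\E_\theta[A_t^{\pi_\theta}\psi_{\theta,t}].
\]
The reward noise is orthogonal to every score. Hence $\hat g_k$ is unbiased, with variance at most $B^2\sigma^2/b$.

\medskip\noindent\textit{Proof of Corollary \ref{cor:dom}:} Apply $x^2\le(x-y)^2+2xy$ with $x=A_t^{\pi_\theta}$ and $y=w\ip{\theta'-\theta}{\psi_{\theta,t}}$, where $\theta'$ is the minimizer in the definition of $E_\Pi$. This gives
\[
\cV(\pi_\theta)\le E_\Pi+2w\ip{\nabla J(\theta)}{\theta'-\theta}.
\]
Unconstrained least squares gives $\cV(\pi_\theta)=\nabla J^\top K^\dagger\nabla J+E(\theta)$. Substitute each into Theorem \ref{th:main}(a). \hfill$\square$

\subsection{Policy Gradient}

\begin{lemma}\label{lem:J}
For $\theta,\theta'\in\Theta$, we have $\|\nabla J(\theta)-\nabla J(\theta')\|\le L_J\|\theta-\theta'\|^\beta$.
\end{lemma}
\begin{proof}
Let $u=\|\theta-\theta'\|$. If $\sigma u\ge1$, the difference is at most $2B\sigma\le2B\sigma^{1+\beta}u^\beta$.

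Suppose that $\sigma u<1$. Let $p,p'$ be the trajectory densities with respect to the law of the reference policy, and let $Y,Y'$ be the regularized returns. Since $\nabla\sqrt{p_\theta}=\frac12\Psi_\theta\sqrt{p_\theta}$, integration along the segment gives $\|\sqrt p-\sqrt{p'}\|_{L_2}\le\sigma u/2$. Since $Y-Y'=-\tau\log(p/p')$,
\[
|Yp-Y'p'|\le B|p-p'|+\tau\min\{p,p'\}\,|\log(p/p')|\le2B|p-p'| .
\]
The $L_2$ norm of $\Psi_\theta$ is at most $\sigma$ under $p$, and at most $\sigma+Mu^\beta$ under $p'$. By Cauchy--Schwarz,
\begin{align*}
\|\nabla J(\theta)-\nabla J(\theta')\|&\le2B\int\|\Psi_\theta\|\,|p-p'|+BMu^\beta\\
&\le B\sigma u\,(2\sigma+Mu^\beta)+BMu^\beta\ \le\ L_Ju^\beta.\qedhere
\end{align*}
\end{proof}

\noindent\textit{Proof of Theorem \ref{th:pg}:} Considering $u\le u_0$ and $u>u_0$ separately shows that $L_Ju^{1+\beta}\le u^2/(4\eta)+\zeta u_0$. Let $x=\theta_{k+1}-\theta_k$. Lemma \ref{lem:J} and Young's inequality give
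\[
J(\theta_{k+1})\ge J(\theta_k)+\Big\{\ip{\hat g_k}{x}-\frac{\|x\|^2}{2\eta}\Big\}-\eta\|\hat g_k-\nabla J(\theta_k)\|^2-\zeta u_0 .
\]
The projection maximizes the braces over $x\in\Theta-\theta_k$. Compare with $x=(u_0/D)(\theta'-\theta_k)$, where $\theta'$ attains the maximum in Corollary \ref{cor:dom}. This point is feasible, has norm at most $u_0$, and does not depend on $\hat g_k$.

We have $u_0^2/(2\eta)=2\zeta u_0$ and $\eta B^2\sigma^2/b\le\zeta u_0/4$. Taking conditional expectations,
\[
\E[J(\theta_{k+1})|\theta_k]\ge J(\theta_k)+\frac{u_0}{D}\ip{\nabla J(\theta_k)}{\theta'-\theta_k}-4\zeta u_0 .
\]
Let $y_k=J_*-\E J(\theta_k)-4E_\Pi/(\tau\alpha)$. Corollary \ref{cor:dom} gives
\[
y_{k+1}\le\Big(1-\frac{u_0}{mD}\Big)y_k+4\zeta u_0 .
\]
Since $y_0\le B$ and $u_0\le mD$, we obtain $y_T\le Be^{-Tu_0/(mD)}+4mD\zeta\le\epsilon$. The episode count follows from \S\ref{sec:rates}. \hfill$\square$

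\medskip\noindent\textit{Proof of Corollary \ref{cor:grid}:} Let $\theta$ list, for each $t$, values on the grid of mesh $1/q$. Let $\nu_{\theta,t}$ be their multilinear interpolant, and $\pi_{\theta,t}\propto e^{\nu_{\theta,t}}$. Take $w=\tau$, and let $\Theta$ be the compact convex set on which $\|\nu_{\theta,t}\|_\infty\le\ell/2$ and $[\nu_{\theta,t}]\le\ell/2$ for all $t$.

Then $\pi_\theta\in\Pi_\ell$. The feature vectors have Euclidean norm at most one, so Assumption \ref{as:class} holds with $\sigma^2=M=H$ and $D\le\ell\sqrt{H(q+1)^n}$.

By \eqref{eq:ball}, each $\KL(\pi_{\theta,t}\|\mu)$ is at most $1+n+n\log\ell$. With $C=H(2+n+n\log\ell)$, it follows that $|Q_t^{\pi_\theta}|\le C$ and $\osc V_t^{\pi_\theta}\le C$. The total variation bound then gives $[Q_t^{\pi_\theta}]\le2LC$.

Choose $\ell=\tilde O(nHL/\tau)$ with $\ell\ge4LC/\tau$. Multilinear interpolation increases neither the supremum norm nor the $\ell_1$-Lipschitz constant. The interpolants of the functions $Q_t^{\pi_\theta}/\tau$ therefore define a point $\theta'\in\Theta$, with uniform error at most $\ell/q$. Hence $E_\Pi\le H(\tau\ell/q)^2$.

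Neither $\ell$ nor $\alpha(\delta_\ell)$ depends on $q$, so a polynomial $q$ makes $4E_\Pi/(\tau\alpha)\le\epsilon$. Apply Theorem \ref{th:pg}. \hfill$\square$

\section{Theorem \ref{th:greedy}}

Assumption \ref{as:mdp} is preserved by averaging kernels, because the couplings can be averaged. Lemma \ref{lem:soft}, applied in the averaged model, shows that $\pi^k\in\Pi_\ell$.

Fix episode $k$ and condition on the earlier ones. Let $\hat r_t,\hat P_t,\hat{\mathsf U}_t$ belong to the averaged model. Equation \eqref{eq:tele} for that model gives
\[
Y^{\pi^k}=\hat{\mathsf U}_1+\sum_{t<H}\big(\hat{\mathsf U}_{t+1}-P_t\hat{\mathsf U}_{t+1}\big)+\sum_t\xi_t,\qquad
\xi_t=r_t-\hat r_t+(P_t-\hat P_t)\hat{\mathsf U}_{t+1},
\]
where $\xi_H=r_H-\hat r_H$. The first two terms form a neutral function for the true model. Hence $A_t^{\pi^k}=\partial_t^{\pi^k}\sum_j\xi_j$, and $\cV(\pi^k)\le\E_{\pi^k}(\sum_t\xi_t)^2$.

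Let $\Gamma_t$ and $\hat\Gamma_t^k$ be the true and averaged joint laws of the reward and next state at $(s_t,a_t)$. Given the history, the reward plus $\hat{\mathsf U}_{t+1}$ ranges over an interval of length at most $H$. So $|\xi_t|\le H\,\TV(\Gamma_t,\hat\Gamma_t^k)$. By Cauchy--Schwarz and Pinsker's inequality,
\[
\cV(\pi^k)\le\frac{H^3}{2}\sum_t\E_{\pi^k}\KL(\Gamma_t\|\hat\Gamma_t^k).
\]

For fixed $t$, the product over episodes of the predictive densities equals the average of the likelihoods of the models. It is therefore at least $1/|\cM|$ times the true likelihood. Taking logarithms and expectations gives $\sum_k\E\,\KL(\Gamma_t\|\hat\Gamma_t^k)\le\log|\cM|$. Thus
\[
\sum_k\E\,\cV(\pi^k)\le\tfrac12H^4\log|\cM|,
\]
and Theorem \ref{th:main}(a) completes the proof. \hfill$\square$

\section{Examples}\label{app:ex}

\subsection{Concave Control and Stable Optimal Feedback}

We use displacement convexity in the following form \cite{McC97}, \cite[Chapter 9]{AGS08}. Let $\gamma$ be the standard Gaussian conditioned on a closed convex subset of $\R^n$ with nonempty interior, possibly all of $\R^n$. Let $q,q^*$ have finite relative entropy with respect to $\gamma$, and let $(e,e^*)$ be their optimal coupling for the quadratic cost. For $\lambda\in[0,1]$, the law $q'$ of $(1-\lambda)e+\lambda e^*$ satisfies
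\begin{equation}\label{eq:mccann}
\KL(q'\|\gamma)\le(1-\lambda)\KL(q\|\gamma)+\lambda\KL(q^*\|\gamma)-\tfrac12\lambda(1-\lambda)\E\|e-e^*\|^2 .
\end{equation}
The coupling can be chosen measurably in $(q,q^*)$ \cite[Corollary 5.22]{Vil09}.

Let $\pi$ satisfy $\PP_\pi(\Omega)=1$ and $\Delta(\pi)<\infty$. In both examples we generate the actions as $a_t=\kappa_t(s_t,e_t)$, and represent $\pi,\pi^*$ by conditional laws $q_t,q_t^*$ for the input $e_t$.
\begin{itemize}
\item In Example \ref{ex:concave}, take $\gamma=\mu$ and $\kappa_t(s,e)=e$, and let $q_t,q_t^*$ be the two policies.
\item In Example \ref{ex:stable}, take $\gamma=q_t^*=N(0,I_n)$. Give $q_t$ the density $(\pi_t/\pi_t^*)(\kappa_t(s_t,e)|h_t)$ with respect to $\gamma$. Then $\kappa_t$ maps $q_t$ to $\pi_t$, and $\KL(q_t\|\gamma)=\KL(\pi_t\|\pi_t^*)$.
\end{itemize}

Run three copies $z,z^*,z'$ of the system with the same initial state and noise. At time $t$, given the joint past, draw $(e_t,e_t^*)$ from the optimal coupling of $q_t(\cdot|h_t)$ and $q_t^*(\cdot|h_t^*)$. Drive the third copy with $e_t'=(1-\lambda)e_t+\lambda e_t^*$, and let $q_t'$ be the conditional law of this input.

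The first two copies have laws $\PP_\pi$ and $\PP_{\pi^*}$. The noise $\omega_t$ is independent of the joint past and of the current inputs. Hence $z'$ has law $\PP_{\pi'}$, where $\pi_t'$ is the conditional law of $a_t'$ given $h_t'$.

By convexity of relative entropy and data processing, $\E\KL(q_t'\|\gamma)$ is an upper bound for $\E\KL(\pi_t'\|\mu)$ in the first example, and for $\E\KL(\pi_t'\|\pi_t^*)$ in the second. Now sum \eqref{eq:mccann} over $t$. Use the concavity of $R$ in the first example and \eqref{eq:gap} in the second. In both cases,
\[
\Delta(\pi')\le(1-\lambda)\Delta(\pi)-\frac\tau2\lambda(1-\lambda)S,\qquad S=\sum_t\E\|e_t-e_t^*\|^2 .
\]
In particular $S$ is finite, since $\Delta(\pi')\ge0$.

Almost surely $z\in\Omega$, so $d(z',\Omega)\le G\lambda\|e-e^*\|$. The inequality $(x-1)_+\le x^2/4$ then gives
\[
\E_{\pi'}g_\Omega\le\frac{\tau G^2\lambda^2}{4\delta^2}\,S .
\]
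For $\lambda=2\delta^2/(2\delta^2+G^2)$, the two terms in $S$ cancel. Thus $\pr_\delta(\Omega)\le(1-\lambda)\Delta(\pi)$. Taking the infimum over $\pi$ shows that $\alpha(\delta)\ge\lambda$. \hfill$\square$

\subsection{Rapid Mixing}

Let $\Omega$ have finite price, and put $x_s=-\log\PP_s^*(\Omega)$. By \eqref{eq:gap} and data processing, $\pr(\Omega)\ge\tau\E_{s\sim\rho}x_s$.

With deterministic transitions, the laws proportional to $e^{-g_\Omega/\tau}\PP_s^*$ are generated by a policy. Evaluating this policy gives
\[
\pr_\delta(\Omega)\le\tau\E_{s\sim\rho}\,y_s,\qquad y_s=-\log\E_{\PP_s^*}e^{-g_\Omega/\tau}\le\min\big\{1/\delta,\ -\log\PP_s^*(\Omega^\delta)\big\}.
\]
If $x_s\ge2/\delta$, then $y_s\le x_s/2$. Otherwise the expansion hypothesis gives
\[
x_s-y_s\ge\log\big(1+\phi(1-e^{-x_s})\big)\ge\frac\phi2\cdot\frac{x_s}{1+x_s}\ge\frac{\phi\delta}{6}\,x_s .
\]
In both cases $y_s\le(1-\phi\delta/6)\,x_s$. Averaging over $s$ proves the claim. \hfill$\square$

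\end{document}
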